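# Automaton-free Reinforcement Learning: Minimax Regret for Regular Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in episodic regular decision processes (RDPs). These are non-Markovian environments whose state is computed from the history by an unknown automaton. Suppose there are $Q$ hidden states, $A$ actions and $K$ observations, and that distinct states are $\mu$-separated. Under the usual separation by prefix probabilities, we give a polynomial-time algorithm with regret $\tilde O(\sqrt{QAT}+QAK/\mu^2)$ over $T$ episodes. Under the weaker separation in total variation, we obtain $\tilde O(\sqrt{QAT}+Q^2AK^2/\mu^2)$. Neither bound needs a reachability assumption, and we prove lower bounds that match both additive terms. We also determine the price of not knowing $\mu$: to keep the $\sqrt T$ rate, $1/\mu^2$ must become $1/\mu^4$.

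## 1 Introduction

Regret analysis in reinforcement learning (RL) usually assumes that the learner sees the state. In many tasks it sees only observations and has to work out what to remember. Regular decision processes (Brafman and De Giacomo, 2019) are a basic model of such tasks. A finite automaton reads the history, and its state determines the law of the next observation and reward. The model includes reward machines, finite-order Markov environments, and dependence on events arbitrarily far in the past.

If the automaton is known, an RDP is a tabular MDP. If it is unknown, polynomial PAC and offline guarantees are available, and most of them scale with the inverse probability of the rarest state under a fixed data-collecting policy. To our knowledge, the following question has remained open:

*Can a learner that does not know the automaton achieve $\sqrt T$ regret with polynomial constants and no reachability assumption, and what is the optimal regret?*

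We answer it using the idea behind state-free RL (Chen, Pacchiano and Zhang, 2024). That method learns on a pruned model of certified states and sends everything else to an absorbing state. Each exit from the pruned model is charged to a state that is waiting to be certified. Our states are never observed, so we certify *transitions* instead, and use each exit to run one experiment on the transition that caused it. We call the result Automaton-Free RL (`AF-RL`).

Let $E\le QAK$ be the number of reachable transitions. Up to logarithmic factors, the regret bounds are:

| Separation | Parameters known | Parameters unknown |
|---|---|---|
| Prefix probabilities | $\sqrt{QAT}+E/\mu^2$ | $\sqrt{ET}+E/\mu^4$ |
| Total variation | $\sqrt{QAT}+E\cdot QK/\mu^2$ | $\sqrt{ET}+E\,(QK/\mu^2)^2$ |

The parameter in the first row is $\mu$. In the second row the parameters are $\mu$ and $Q$. The known-parameter bounds are minimax optimal once $T$ is at least $K$ times the additive term, and at every $T$ for bounded alphabets. For bounded alphabets, the unknown-parameter bounds are also unimprovable. Section 7 gives the exact conditions.

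Sections 2 and 3 review earlier work and define the problem, and Section 4 describes the obstacles. Section 5 reduces regret minimization to two-sample testing. Section 6 supplies the testers, and Section 7 gives the lower bounds.

## 2 Related Works

**Learning regular decision processes:** Ronca and De Giacomo (2021) give a PAC algorithm based on uniform exploration. Its cost depends on a reachability parameter as well as on separation. The closest work to ours is Ronca, Paludo Licks and De Giacomo (2022), who combine incremental automaton learning with R-max and prove a PAC guarantee. The idea of letting a partial automaton steer exploration is theirs. Growing an automaton by merging or promoting candidate states goes back to Ron et al. (1998) and Clark and Thollard (2004).

Cipollone et al. (2023) and Deb et al. (2024) study the offline problem, under prefix separation and separation by a family of languages respectively. Bourel et al. (2024) prove regret bounds when the reward machine is known. What we add is the optimal regret for an unknown automaton, the total variation tester, and the lower bounds.

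**General partially observed models:** Selecting among candidate state representations (Maillard et al., 2013) costs a polynomial in the number of candidates, and there are exponentially many automata. Guarantees for revealing POMDPs and well-conditioned predictive state representations (Liu et al., 2023) rest on conditions about *mixtures* of states. Our condition concerns only pairs. For example, three states that emit coins of bias $1/4$, $1/2$ and $3/4$ are separated, although their laws are linearly dependent.

**Borrowed techniques:** From Chen, Pacchiano and Zhang (2024) we take the pruned model, the charging of exits, the retention of data as the model grows, and allocation by order of arrival. Our planner uses the monotone bonus of Zhang et al. (2021). The total variation tester combines Yatracos sets (Yatracos, 1985) with Levin's work investment strategy (see Goldreich, 2014).

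The lower bound uses the encoding of noisy parity in automata (Kearns et al., 1994), which also appears in the RDP papers above, and the second-moment method (Ingster and Suslina, 2003). Locks that leak information at a cost appear in Chen et al. (2023). Polynomial prices of adaptation are known for bandits (Hadiji, 2019).

## 3 Problem Formulation

**Regular decision process:** An episodic RDP has a horizon $H$, an action set $\mathcal A$ of size $A\ge2$, and an observation alphabet $\Sigma$ of size $K\ge2$. The reward is part of the observation and is written $r(o)\in[0,1]$. The hidden states form layers $\mathcal Q_1=\{q_1\},\mathcal Q_2,\dots,\mathcal Q_H$, followed by a terminal state.

At step $h$ the learner picks $a_h$ and sees $o_h\sim\theta(\cdot\mid q_h,a_h)$. The hidden state then becomes $q_{h+1}=\tau(q_h,a_h,o_h)$. The states, $\theta$ and $\tau$ are unknown. We assume that the total reward of an episode is at most $1$ almost surely under every policy. If rewards are only bounded per step, all upper bounds are multiplied by $H$.

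We discard states that no policy can reach, and let $Q$ count the remaining states in all $H$ layers. An *edge* is a triple $(q,a,o)$ with $\theta(o\mid q,a)>0$. A pair $z=(q,a)$ has $E_z$ edges, and $E=\sum_zE_z$. Thus $QA\le E\le QAK$.

**Regret:** A policy may depend on the entire history. The hidden state is a function of the history, so the best policy attains the optimal value $V^\star(q_1)$ of the MDP on hidden states. If $\pi_t$ is played in episode $t$ and has expected return $V^{\pi_t}$, then

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V^\star(q_1)-V^{\pi_t}\big).$$

We fix $T$ and a confidence level $\delta\in(0,1)$, and write $\iota=10\ln(2T/\delta)$.

**Separation:** For $q\in\mathcal Q_h$, let $P_q$ be the law of the suffix $(a_h,o_h,\dots,a_H,o_H)$ when uniformly random actions are played from $q$.

**Definition 3.1.** Let $\mathcal F$ be a class of sets of suffixes. An RDP is *$\mu$-separated by $\mathcal F$* if any two distinct states $q,q'$ of the same layer satisfy $|P_q(F)-P_{q'}(F)|\ge\mu$ for some $F\in\mathcal F$. The class has *dimension* $v\ge1$ if it cuts at most $(n+1)^v$ different subsets out of any $n$ suffixes of equal length.

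Three choices of $\mathcal F$ are of interest.

- **Prefix separation.** The class contains the events "the suffix starts with a given string" and "its observations start with a given string". Events of the first kind give the $L_\infty^p$-distinguishability of Cipollone et al. (2023) under uniform play. Adding the second kind only weakens the assumption. Each kind is a laminar family and cuts at most $2n$ subsets, so $v=2$.
- **Separation by languages** (Deb et al., 2024). The class is finite, so $v=\max\{1,\log_2|\mathcal F|\}$.
- **Total variation (TV) separation.** The class contains all events. This is the weakest assumption of this form.

We assume nothing about the probability of reaching a state.

## 4 Technical challenges

Some dependence on separation is necessary, because an RDP can hide a combination lock. Taking $\mu=2^{-Q/28}$ in Theorem 7.2 recovers this familiar fact.

**Observation 4.1.** For $A=2$, $K=6$, large $Q$ and $T\ge12Q$, every learner has expected regret $\Omega(\min\{T,2^{Q/14}\})$ on some RDP with at most $Q$ states.

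Separation does not make the obvious approaches work. Treating histories as states gives an exponentially large reachable space, so a state-free algorithm cannot be applied directly. Learning the automaton from uniform play also fails. The process $\mathcal R_0$ of Appendix C is $1/2$-separated, yet uniform play reaches some of its states with probability $2^{-\Omega(Q)}$. The automaton therefore has to be learned while it is being used to explore.

This causes a second difficulty. The partial automaton can change $E$ times, and restarting a tabular learner at each change multiplies the regret bound by $\sqrt E$. We avoid restarts by estimating the law of the next *observation*. Unlike the law of the next pruned state, it stays the same as the automaton grows.

Finally, suffixes range over an exponentially large set, so a generic two-sample test in total variation needs exponentially many samples. The test must use the fact that both laws come from a small automaton.

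## 5 Black-box reduction for automaton-free RL

The black box in our reduction is a *tester*. It consists of a random schedule of action strings $\mathbf a^1,\mathbf a^2,\ldots\in\mathcal A^H$, drawn once at the start, and a rule `TEST`.

An *$n$-sample from $q\in\mathcal Q_h$* is a list of $n$ suffixes, independent given the schedule. The $j$-th suffix is generated from $q$ by the actions $\mathbf a^j_{h:H}$. The rule `TEST` receives two $n$-samples and answers "same" or "different".

**Assumption 5.1** (Tester of cost $n_\star$). Let $q,q'$ lie in one layer and let $n_\star\le n\le T$. On $n$-samples from $q$ and $q'$ that are independent given the schedule, `TEST` correctly decides whether $q=q'$ with probability at least $1-\delta/(2T^2)$. The probability includes the draw of the schedule.

`AF-RL` maintains a layered set of *nodes*, which stand for hidden states. A triple $(x,a,o)$ is either *linked* to a node of the next layer or unlinked. All triples of layer $H$ are linked to the terminal state, whose value is $0$. In the pruned model, an unlinked triple leads to an absorbing state of value $1$.

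For each node–action pair $z=(x,a)$, the algorithm stores the observations seen there. Let $N_t(z)$ be their number before episode $t$. Let $\hat\theta_z$ and $\widehat{\mathrm{Var}}_z$ denote their empirical mean and variance operators. Backwards over the layers, define

$$W_t(z,o)=\begin{cases}V_t(x')&\text{if }(z,o)\text{ is linked to }x',\\ 1&\text{otherwise,}\end{cases}\qquad Y_t(z,o)=r(o)+W_t(z,o),$$

$$U_t(z)=\min\Bigg\{1,\ \hat\theta_zY_t+\max\bigg\{3\sqrt{\frac{\widehat{\mathrm{Var}}_z(Y_t)\,\iota}{N_t(z)}},\ \frac{18\iota}{N_t(z)}\bigg\}\Bigg\},\qquad V_t(x)=\max_aU_t(x,a).\tag{1}$$

We set $U_t(z)=1$ when $N_t(z)=0$.

> **Algorithm 1: `AF-RL`**
>
> **Input:** $\mathcal A$, $H$, $T$, $\delta$, a tester, and positive integer quotas $n_1,n_2,\dots$
>
> Start with a single node in layer 1. For $t=1,\dots,T$:
>
> 1. Compute $U_t$ by (1).
> 2. Begin at the root. At node $x$, play $a\in\arg\max U_t(x,\cdot)$, observe $o$, and store $o$ at $(x,a)$. If $(x,a,o)$ is linked, follow the link and repeat.
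> 3. If $(x,a,o)$ is unlinked, the episode *escapes* through it. At its first escape, the triple receives the next unused index $i\in\{1,2,\dots\}$. At its $j$-th escape, finish the episode with the actions of $\mathbf a^j$ and add the resulting suffix to the triple's sample.
> 4. If that sample now has $n_i$ suffixes, use `TEST` to compare it with the reference sample of each node of the next layer, cutting the longer list to the length of the shorter. If some answer is "same", link the triple to such a node. Otherwise link it to a new node, and make its sample the reference sample of that node.

**Theorem 5.2.** Suppose that Assumption 5.1 holds and that $n_i\ge n_\star$ for all $i\le E$. With probability at least $1-\delta$, `AF-RL` satisfies

$$\mathrm{Reg}(T)\le O\big(\iota\sqrt{QAT}+E\iota^2\big)+3\sum_{i=1}^En_i.$$

Up to logarithms, the leading term is the minimax regret of a learner that *sees* the hidden state. Hiding the state adds the cost of one test per edge. The horizon enters only through $Q$ and $E$.

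**Proof Highlight:** The lemmas below are proved in Appendix A. The theorem is trivial if $E>T$, so assume $E\le T$. Define the *ideal run* as Algorithm 1 with every call to `TEST` replaced by the true answer.

**Lemma 5.3.** In the ideal run, nodes correspond to distinct hidden states, and the current node is the true state until the episode escapes. At most $\sum_{i\le E}n_i$ episodes escape. The real and ideal runs can be coupled so that they agree with probability at least $1-\delta/2$.

It therefore suffices to analyze the ideal run. We use the following notation.

- $\mathbb E_t$ is the expectation over episode $t$ given the past, and $z_h=(q_h,a_h)$.
- $L$ is the step at which the episode escapes, with $L=H$ if it does not escape.
- $p_t$ is the probability of an escape.
- $V_t^\perp=\mathbb E_t\sum_{h\le L}r(o_h)+p_t$ is the value of the greedy policy in the pruned model.

Then

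$$\mathrm{Reg}(T)=\underbrace{\sum_t\big(V^\star(q_1)-V_t^\perp\big)}_{①}+\underbrace{\sum_t\big(V_t^\perp-V^{\pi_t}\big)}_{②}.$$

On edges, put $Y^\star(z,o)=r(o)+V^\star(\tau(z,o))$ and $\Delta_t=Y_t-Y^\star$. Write $\theta_z$ and $\mathrm{Var}_z$ for the mean and variance under $\theta(\cdot\mid z)$. Let $\bar N_t=\max\{1,N_t\}$, and let $\omega_t(z)$ be the probability that $z\in\{z_1,\dots,z_L\}$.

**Lemma 5.4.** With probability at least $1-\delta/2$, the following hold in the ideal run.

(a) For all $t$, $V_t\ge V^\star$ on all nodes, and hence $0\le\Delta_t\le1$.

(b) For all $t$ and all node–action pairs $z$, with $c=33$,

$$U_t(z)-\theta_zY_t\le\beta_t(z):=c\sqrt{\frac{\mathrm{Var}_z(Y^\star)\,\iota}{\bar N_t(z)}}+c\sqrt{\frac{E_z\mathrm{Var}_z(\Delta_t)\,\iota}{\bar N_t(z)}}+\frac{cE_z\iota}{\bar N_t(z)}.$$

(c) For every $z$, $\sum_t\omega_t(z)/\bar N_t(z)\le3\iota$. Also $\sum_tp_t\le2\sum_{i\le E}n_i+2\iota$.

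**Bounding ①:** Let $G_t=\mathbb E_t\sum_{h\le L}\beta_t(z_h)$. Summing (b) along the episode gives $V_t(q_1)\le V_t^\perp+G_t$. By (a), it follows that $①\le\sum_tG_t$. The variances inside $G_t$ are controlled as follows.

**Lemma 5.5.** Whenever (a) and (b) hold for episode $t$,

$$\mathbb E_t\sum_{h\le L}\mathrm{Var}_{z_h}(Y^\star)\le1,\qquad\mathbb E_t\sum_{h\le L}\mathrm{Var}_{z_h}(\Delta_t)\le p_t+2G_t.$$

Put $\phi_t=\sum_z\omega_t(z)/\bar N_t(z)$ and $\psi_t=\sum_zE_z\,\omega_t(z)/\bar N_t(z)$. By Cauchy–Schwarz and Lemma 5.5,

$$G_t\le c\sqrt{\iota\phi_t}+c\sqrt{\iota\psi_t(p_t+2G_t)}+c\iota\psi_t.$$

The middle term is at most $c^2\iota\psi_t+(p_t+2G_t)/4$. Rearranging gives

$$G_t\le2c\sqrt{\iota\phi_t}+2(c^2+c)\iota\psi_t+p_t/2.$$

By (c), $\sum_t\phi_t\le3QA\iota$ and $\sum_t\psi_t\le3E\iota$. Applying Cauchy–Schwarz over $t$ yields

$$①\le O\big(\iota\sqrt{QAT}+E\iota^2\big)+\tfrac12\sum_tp_t.$$

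**Bounding ②:** Rewards collected after an escape are nonnegative, so $V^{\pi_t}\ge V_t^\perp-p_t$. Hence $②\le\sum_tp_t$. Adding the two bounds and applying (c) proves Theorem 5.2. ∎

## 6 Regret bounds from explicit testers

Define $\mathrm{rad}(n,v)=8\sqrt{v\iota/n}$.

**Classes of small dimension:** Draw the strings of the schedule independently and uniformly. Answer "different" if and only if the frequencies of some $F\in\mathcal F$ in the two samples differ by more than $2\,\mathrm{rad}(n,v)$.

**Lemma 6.1.** If the RDP is $\mu$-separated by a class of dimension $v$, this tester has cost $n_\star=\lceil1025\,v\iota/\mu^2\rceil$.

For prefix separation, only prefixes that occur in the samples need checking. In that case `AF-RL` runs in time polynomial in $T$, $H$ and $A$.

**Total variation:** The best event for telling two states apart compares their likelihoods, and describing it takes about $QAK$ parameters. If the same action string is repeated, only $QK$ of them matter. We do not know whether the difference between the states is spread over many strings or concentrated on a few, so we try all repetition lengths in parallel.

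Let $J=\lfloor\log_2T\rfloor+1$, and deal the positions of the schedule cyclically to lanes $0,\dots,J-1$. Lane $j$ is divided into consecutive *blocks* of $2^j$ positions. Each block repeats one fresh uniform action string.

A *$k$-state generator* consists of a map $[k]\times\Sigma\to[k]$ and one distribution on $\Sigma$ for each state. Started at state $i$, it defines a law $p_i$ on observation strings of a given length. Let $\mathcal Y_k$ be the class of sets $\{x:p_i(x)>p_{i'}(x)\}$, over all such generators and all $i,i'$.

The tester examines each complete block among the first $n$ positions. For a block of size $N$, it compares the two samples' frequencies within that block, on every set of $\mathcal Y_k$ and for every $k\le N$. It answers "different" if and only if some difference exceeds $2\,\mathrm{rad}(N,4kK)$.

**Lemma 6.2.** If the RDP is $\mu$-separated in total variation, this tester has cost $n_\star=O(QK\iota^3/\mu^2)$.

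Both lemmas are proved in Appendix B. Taking all quotas equal to $n_\star$ in Theorem 5.2 gives the main upper bounds.

**Theorem 6.3.** With probability at least $1-\delta$, `AF-RL` has regret

- $O\big(\iota\sqrt{QAT}+E\iota^2+Ev\iota/\mu^2\big)$ under separation by a class of dimension $v$, given $\mu$;
- $O\big(\iota\sqrt{QAT}+EQK\iota^3/\mu^2\big)$ under TV separation, given $\mu$ and $Q$.

Neither tester uses $\mu$ or $Q$, which appear only in the quotas. To remove them, we assign quotas by order of arrival.

**Theorem 6.4.** Fix $\alpha\in[1/2,1)$ and set $n_i=\lceil(T/i)^\alpha\rceil$. If the tester has cost $n_\star$, which need not be known, then with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\le O\Big(\frac{\iota\,E^{1-\alpha}T^\alpha}{1-\alpha}+E\iota^2\Big)+E\,n_\star^{1/\alpha}.$$

*Proof.* If $T<En_\star^{1/\alpha}$, use $\mathrm{Reg}(T)\le T$. Otherwise $n_i\ge n_\star$ for all $i\le E$, so Theorem 5.2 applies. The quotas satisfy $\sum_{i\le E}n_i\le E+E^{1-\alpha}T^\alpha/(1-\alpha)$. Since $QA\le E\le T$, we also have $\sqrt{QAT}\le E^{1-\alpha}T^\alpha$. ∎

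With $\alpha=1/2$ and the prefix tester, the algorithm receives no information about the states, the alphabet or the separation. Its regret is $\tilde O(\sqrt{ET}+E/\mu^4)$.

## 7 Lower bounds

Throughout this section, $A$ is even, $K\ge6$, $\mu\le1/8$, and

$$Q\ge12\ell,\qquad\text{where }\ell=\big\lceil\log_2(Q^2AK^2/\mu^2)\big\rceil.$$

All RDPs have at most $Q$ states, $A$ actions and at most $K$ observations. Each statement holds for both notions of separation, with

$$D=\frac{QAK}{\mu^2}\ \text{ for prefix separation},\qquad D=\frac{Q^2AK^2}{\mu^2}\ \text{ for TV separation}.$$

The learner may know all of these parameters. Both theorems below follow from one trade-off, proved in Appendix C.

**Proposition 7.1.** There are a universal constant $c_0>0$ and a $1/2$-separated RDP $\mathcal R_0$ with the following property. Let $T\ge2K$. If a learner has expected regret at most $c_0D$ on $\mathcal R_0$, then it has expected regret at least $T/(8K)$ on some $\mu$-separated RDP with the same horizon and alphabets.

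In the construction, one of $\Omega(QAK)$ edges leads to a combination lock. Trying an edge forfeits a safe reward. A failed attempt on the true lock leaks one bit with bias $\Theta(\mu)$. In the TV case, this bit is masked by a hidden parity with $\Omega(QK)$ unknown bits. The other edges reveal nothing about the mask, so the cost of searching and the cost of testing multiply.

**Theorem 7.2.** For $T\ge QAK$, every learner has expected regret

$$\Omega\Big(\sqrt{QAT}+\min\{T/K,\ D\}\Big)$$

on some $\mu$-separated RDP.

*Proof.* The process $\mathcal R_0$ is itself $\mu$-separated, so Proposition 7.1 gives the second term.

For the first term, use $\lfloor Q/2\rfloor$ layers with a live state and a dead state, starting live. The dead state emits $0$ forever. In the live state, one action emits $1$ and stays live. Every other action moves to the dead state. It emits a symbol of reward $1$ with a probability depending on the layer and the action, and emits $1$ otherwise. The symbols $0$ and $1$ carry no reward.

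This RDP is $1$-separated. It is a Bernoulli bandit with $\lfloor Q/2\rfloor(A-1)$ arms, plus one useless arm. A $k$-armed Bernoulli bandit has minimax regret $\Omega(\sqrt{kT})$ for $T\ge k\ge2$ (Auer et al., 2002). ∎

Now compare with Theorem 6.3, taking $\delta=1/T$. For $T\ge KD$, the minimax regret is $\tilde\Theta(\sqrt{QAT}+D)$. For bounded $K$, it is $\tilde\Theta(\min\{T,\sqrt{QAT}+D\})$ at every $T$, with the bandit instance covering $T<QAK$.

**Theorem 7.3.** Let $A=2$, $K=6$, $\bar E=QAK$, $\alpha\in[1/2,1)$ and $C\ge1$. Suppose that

$$12\le T\le\bar E\,\Big(\frac{c_0D}{C\bar E}\Big)^{1/\alpha}.$$

If a learner has expected regret at most $C\bar E^{1-\alpha}T^\alpha$ on all $1/2$-separated RDPs, then it has expected regret at least $T/48$ on some $\mu$-separated RDP.

*Proof.* The upper bound on $T$ gives $C\bar E^{1-\alpha}T^\alpha\le c_0D$. Apply Proposition 7.1. ∎

For both testers, $D/\bar E$ equals $n_\star$ up to logarithms. So the term $En_\star^{1/\alpha}$ in Theorem 6.4 is necessary for every $\alpha$. In particular, under prefix separation, a learner that keeps the rate $\tilde O(\sqrt{ET})$ without knowing $\mu$ can be forced to have linear regret for $\tilde\Omega(E/\mu^4)$ episodes.

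**Remark 7.4.** The prefix instances are separated by observation strings of length at most two. For $A=2$, splitting these events according to the actions shows that the instances are $\mu/4$-separated by action–observation prefixes alone. For two actions, the bounds are therefore also tight under the original $L_\infty^p$ condition.

## 8 Conclusion

Applied to transitions instead of states, the pruning idea of state-free RL gives the optimal regret for RDPs with an unknown automaton. Hiding the automaton costs an additive term, equal to the number of edges times the cost of one two-sample test.

Three questions remain. For large alphabets and $T<KD$, our bounds can differ by a factor of up to $K$. The adaptive bound is shown to be tight only for bounded alphabets. Finally, the TV tester is not computationally efficient, and the link with noisy parity suggests that this may be unavoidable.

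## Appendix A: Omitted proofs of Section 5

### A.1 Proof of Lemma 5.3

The root represents $q_1$. Suppose that all current nodes represent distinct states and that all links agree with $\tau$. An escape through $(x,a,o)$ is then a traversal of a true edge $e$, and its suffix is generated from $\tau(e)$. A correct test links $e$ to the node of $\tau(e)$, creating that node only if it is absent. The invariant therefore holds throughout the ideal run.

It follows that distinct indexed triples are distinct edges. There are at most $E$ of them, and the $i$-th causes at most $n_i$ escapes.

For the coupling, generate the ideal run from two independent sources of randomness:

1. For every pair $z$, an i.i.d. sequence from $\theta(\cdot\mid z)$. It is read in order by step 2 of the algorithm.
2. The schedule, together with conditionally independent $T$-samples from $\tau(e)$, one for each edge $e$ before layer $H$. These are read in order by step 3.

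In the ideal run, the nodes, links, indices and stored observations depend only on the first source. Condition on that source. The list of comparisons is now fixed. It has at most $T^2$ entries, since at most $T$ triples get linked and each is compared with at most $T$ nodes.

Each comparison uses the samples of two different edges, cut to a length in $[n_\star,T]$. By Assumption 5.1 and a union bound, `TEST` answers all of them correctly with probability at least $1-\delta/2$. The real run, driven by the same sources, agrees with the ideal run up to the first wrong answer. ∎

### A.2 Proof of Lemma 5.4

Apply Lemma D.1 to the first $N$ entries of each sequence in the first source, for every $N\le T$. We have $Y^\star\in[0,1]$ on edges, because the total reward is at most $1$. This gives, for every $z$ and every edge $(z,o)$,

$$|(\hat\theta_z-\theta_z)Y^\star|\le\sqrt{2\widehat{\mathrm{Var}}_z(Y^\star)\,\iota/N}+3\iota/N,\tag{2}$$

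$$|\hat\theta(o\mid z)-\theta(o\mid z)|\le\sqrt{2\theta(o\mid z)\,\iota/N}+\iota/N.\tag{3}$$

Also apply Lemma D.2 to the escape indicators and, for each $z$, to the variables $\mathbf 1\{z\in\{z_1,\dots,z_L\}\}/\bar N_t(z)$. Since $QA\le E\le T$, the total failure probability is at most $7T^2e^{-\iota}\le\delta/2$.

**Part (c).** A pair occurs at most once per episode, so its variables sum to at most $2+\ln T$. The first claim follows from $2(2+\ln T)+2\iota\le3\iota$. The second follows from the escape count in Lemma 5.3.

**Part (a).** For a distribution $p$ and a vector $y$ with entries in $[0,2]$, let

$$\Phi(y)=p\cdot y+\max\big\{3\sqrt{\mathrm{Var}_p(y)\,\iota/N},\ 18\iota/N\big\}.$$

This function is continuous, and it is piecewise differentiable in each coordinate. Where the second term attains the maximum, the derivative in $y_o$ is $p_o\ge0$. Where the first term attains it, $\sqrt{\mathrm{Var}_p(y)}\ge6\sqrt{\iota/N}$, and the derivative is

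$$p_o\bigg(1+\frac{3\sqrt{\iota/N}\,(y_o-p\cdot y)}{\sqrt{\mathrm{Var}_p(y)}}\bigg)\ge p_o\Big(1-\frac{3\cdot2}{6}\Big)=0.$$

So $\Phi$ is nondecreasing in every coordinate.

Now use backward induction on the layer. We have $Y_t\ge Y^\star$ on linked edges by the induction hypothesis, and on unlinked edges because $V^\star\le1$. With $p=\hat\theta(\cdot\mid z)$, monotonicity and (2) give

$$\Phi(Y_t)\ge\Phi(Y^\star)\ge\theta_zY^\star.$$

Since also $\theta_zY^\star\le1$, we get $U_t(z)\ge\theta_zY^\star$, including when $N_t(z)=0$. Maximizing over actions gives $V_t\ge V^\star$.

**Part (b).** If $N_t(z)=0$, then $\beta_t(z)\ge1$ and the claim is immediate. Otherwise put $N=N_t(z)$, and let $g$ take values in $[0,1]$ on the edges of $z$. Centering $g$ and applying (3) and Cauchy–Schwarz gives

$$|(\hat\theta_z-\theta_z)g|\le\sqrt{2E_z\mathrm{Var}_z(g)\,\iota/N}+E_z\iota/N.\tag{4}$$

Inequality (3) also implies $\hat\theta(o\mid z)\le2\theta(o\mid z)+2\iota/N$. Hence

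$$\widehat{\mathrm{Var}}_z(g)\le\hat\theta_z\big[(g-\theta_zg)^2\big]\le2\mathrm{Var}_z(g)+2E_z\iota/N.\tag{5}$$

Both bounds hold for all $g$ at once, so they apply to the data-dependent function $\Delta_t$. By (1) and the triangle inequality for standard deviations,

$$U_t(z)-\theta_zY_t\le|(\hat\theta_z-\theta_z)Y^\star|+|(\hat\theta_z-\theta_z)\Delta_t|+3\sqrt{\frac\iota N}\Big(\sqrt{\widehat{\mathrm{Var}}_z(Y^\star)}+\sqrt{\widehat{\mathrm{Var}}_z(\Delta_t)}\Big)+\frac{18\iota}N.$$

Bound the first term by (2), the second by (4), and every empirical variance by (5). The three terms of $\beta_t(z)$ then appear with coefficients at most $7$, $6$ and $33$. ∎

### A.3 Proof of Lemma 5.5

Write $\mathbb E_{t,h}$ for the expectation given everything up to and including $a_h$. The event $\{h\le L\}$ is known at that time.

Let $Z_h=1-\sum_{j<h}r(o_j)-V^\star(q_h)$, which lies in $[0,1]$. Since $V^\star(q_h)\ge\theta_{z_h}Y^\star$, we have $\mathbb E_{t,h}Z_{h+1}\ge Z_h\ge0$. Therefore

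$$\mathrm{Var}_{z_h}(Y^\star)=\mathbb E_{t,h}Z_{h+1}^2-(\mathbb E_{t,h}Z_{h+1})^2\le\mathbb E_{t,h}Z_{h+1}^2-Z_h^2.$$

Summing over $h\le L$ and taking expectations proves the first bound.

For the second bound, let $X_1=V_t(q_1)-V^\star(q_1)$ and $X_{h+1}=\Delta_t(z_h,o_h)$. For $h\le L$, part (b) gives

$$X_h=V_t(q_h)-V^\star(q_h)\le\beta_t(z_h)+\mathbb E_{t,h}X_{h+1}.$$

Both $X_h$ and $\mathbb E_{t,h}X_{h+1}$ lie in $[0,1]$, so $X_h^2-(\mathbb E_{t,h}X_{h+1})^2\le2\beta_t(z_h)$. Thus

$$\mathrm{Var}_{z_h}(\Delta_t)\le\mathbb E_{t,h}X_{h+1}^2-X_h^2+2\beta_t(z_h).$$

Sum over $h\le L$ and take expectations. The final value $X_{L+1}$ is $0$ unless the episode escapes, so $\mathbb E_tX_{L+1}^2\le p_t$. ∎

## Appendix B: Omitted proofs of Section 6

### B.1 Proof of Lemma 6.1

Each of the two samples, taken alone, is i.i.d. from $P_q$ or $P_{q'}$. By Lemma D.3, all frequencies in both samples are within $\mathrm{rad}(n,v)$ of their means, except with probability $16e^{-\iota}\le\delta/(2T^2)$.

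On this event, the answer is "same" if $q=q'$. If $q\ne q'$, some difference is at least $\mu-2\,\mathrm{rad}(n,v)$. This exceeds $2\,\mathrm{rad}(n,v)$ whenever $n>1024\,v\iota/\mu^2$. ∎

### B.2 Proof of Lemma 6.2

**Size of $\mathcal Y_k$.** Fix $N\ge k$ observation strings. Also fix the transition map, the two start states and the supports of the emission distributions. There are at most $k^{kK}\cdot k^2\cdot2^{kK}$ such choices.

If $p_i(x)$ or $p_{i'}(x)$ is zero, these choices already determine whether $x$ belongs to the set. Otherwise, membership is given by the sign of a fixed linear form in the at most $kK$ log-probabilities. By Sauer's lemma, these signs take at most $(N+1)^{kK}$ patterns. Each of the four factors is at most $(N+1)^{kK}$, so $\mathcal Y_k$ cuts at most $(N+1)^{4kK}$ subsets.

**Equal states.** Condition on the schedule. Within a block with action string $\mathbf a$, the observation strings from $q$ are i.i.d. with some law $P_q^{\mathbf a}$. Apply Lemma D.3 to both samples, every complete block and every $k\le N$. Except with probability $16T^2e^{-\iota}$, all frequencies are within $\mathrm{rad}(N,4kK)$ of their means. On this event, the answer is "same" if $q=q'$.

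**Distinct states.** Let $\varepsilon(\mathbf a)=\mathrm{TV}(P_q^{\mathbf a},P_{q'}^{\mathbf a})$. For a uniform string $\mathbf a$,

$$\mathbb E\,\varepsilon(\mathbf a)=\mathrm{TV}(P_q,P_{q'})\ge\mu.$$

Once $\mathbf a$ is fixed, the layered RDP is a $Q$-state generator. So $\varepsilon(\mathbf a)$ is attained by a set in $\mathcal Y_Q$.

Put $\Gamma=4097\,QK\iota$. A block with $N\varepsilon(\mathbf a)^2\ge\Gamma$ has $N\ge Q$ and $\varepsilon(\mathbf a)>4\,\mathrm{rad}(N,4QK)$. On the event above, any such block produces the answer "different". It remains to show that one exists.

There is an $x\in[\mu/2,1]$ with $\Pr(\varepsilon\ge x)\ge\mu^2/(4x^2)$. Otherwise

$$\mathbb E\,\varepsilon\le\frac\mu2+\int_{\mu/2}^1\frac{\mu^2}{4x^2}\,dx<\mu.$$

Choose $N=2^j\in[\Gamma/x^2,2\Gamma/x^2)$, and set $n_\star=\lceil16J\Gamma\iota/\mu^2\rceil$. For $n_\star\le n\le T$ we have $JN\le8J\Gamma/\mu^2\le n$. Hence lane $j$ exists, and the number of its complete blocks is at least

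$$\Big\lfloor\frac n{JN}\Big\rfloor\ge\frac{nx^2}{4J\Gamma}.$$

The probability that none of them has $\varepsilon\ge x$ is at most $\exp(-n\mu^2/(16J\Gamma))\le e^{-\iota}$.

The total error probability is at most $17T^2e^{-\iota}\le\delta/(2T^2)$. Since $J\le\iota$, we have $n_\star=O(QK\iota^3/\mu^2)$. ∎

## Appendix C: Proof of Proposition 7.1

### C.1 Construction

Set $\gamma=8\mu$, $m=\lfloor Q/24\rfloor$ and $B=2\lfloor(K-2)/4\rfloor$. The other parameters depend on the notion of separation:

| | Mask length $d$ | Number of digits $B'$ | $v$ |
|---|---|---|---|
| Prefix | $0$ | $2$ | $1$ |
| TV | $\lfloor Q/12\rfloor$ | $B$ | $dB$ |

The assumptions of Section 7 imply $m\ge Q/48$ and $B\ge\max\{2,K/5\}$. In the TV case they also imply $d\ge\max\{2,Q/24\}$. The horizon is $H=2m+d+\ell\le Q/4$.

The alphabet has three disjoint parts:

- $B$ *labels*, one of which is called `blank`;
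- $B'$ *digits*, half of sign $+1$ and half of sign $-1$;
- the symbols `half` and `win`, with rewards $1/2$ and $1$.

Labels and digits have reward $0$. The actions are $0,\dots,A-1$.

**The process $\mathcal R_0$** has states *live* and *out*, and starts live. For $i\le m$, layer $2i-1$ is called gate $i$, and layer $2i$ is called door $i$.

- At a gate, the live state emits a uniform label and stays live.
- At a door, the live state emits `blank`. It stays live after an even action and moves to *out* after an odd action.
- After the last door, the live state emits `blank` until layer $H$, where it emits `half`.
- The state *out* emits uniform digits until the episode ends.

An episode makes an *entry* when it first plays an odd action at a door. If that is door $i$, the *ticket* of the entry is $(i,a,o)$, where $a$ and $o$ are the action and label at gate $i$. There are $mAB$ tickets. The *word* of the entry is the list of action parities at steps $d+1,\dots,d+\ell$ after the door.

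**The process $\mathcal R_{e,w,f}$** is indexed by a ticket $e$, a key $w\in\{0,1\}^\ell$ and a mask $f=(f_1,\dots,f_d)$. Each $f_j$ maps digits to $\pm1$. The process differs from $\mathcal R_0$ as follows.

- The gate transition $e$ leads to a *hot door* state, which emits `blank`. An even action returns to the live state. An odd action leads to $\mathrm{hot}(+1)$.
- In the $j$-th of the next $d$ layers, $\mathrm{hot}(\sigma)$ emits a uniform digit $x_j$ and moves to $\mathrm{hot}(\sigma f_j(x_j))$.
- The following $\ell$ layers form the lock. If the action in the $j$-th lock layer has parity $w_j$ and $j<\ell$, then $\mathrm{hot}(\sigma)$ emits a uniform digit and stays $\mathrm{hot}(\sigma)$. If the parity is right and $j=\ell$, it emits `win` and moves to *out*.
- If the parity is wrong, $\mathrm{hot}(\sigma)$ draws a sign $y$ with mean $\gamma\sigma$, emits a uniform digit of sign $y$, and moves to *out*.

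Each layer has at most four states, so there are at most $Q$ in total. The total reward is at most $1$.

### C.2 Separation

The live and hot door states emit only labels or `half`. All other states emit only digits or `win`. States from different groups are therefore at TV distance $1$.

In the prefix case, the second group uses only three symbols. Some single first observation then separates a pair from different groups by at least $1/3$, and by $1/2$ in $\mathcal R_0$. In particular, $\mathcal R_0$ is $1/2$-separated in both cases.

For pairs within a group, define a statistic $S\in\{-1,0,1\}$ of the suffix. It is the product of the $f_j(x_j)$ over the mask layers in the suffix, times the sign of the observation in the first lock layer of the suffix. Set $S=0$ if any of these observations is not a digit.

A uniform action has the wrong parity with probability $1/2$. Hence $\mathbb ES=\gamma\sigma/2$ from $\mathrm{hot}(\sigma)$, while $\mathbb ES=0$ from *out*. The hot door and the live door behave identically after an even action, so their means differ by $\gamma/4$.

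In every case, one of the events $\{S=1\}$ and $\{S=-1\}$ separates the pair by at least $\gamma/8=\mu$. In the prefix case, this event is an observation prefix: either one digit, or `blank` followed by one digit. So $\mathcal R_{e,w,f}$ is $\mu$-separated.

### C.3 The masked signal is hard to detect

Let $s=\lfloor v/(40\gamma^2)\rfloor$ and $\chi_f(x)=\prod_jf_j(x_j)$. Let $\nu_0$ be the uniform law on pairs $(x,y)$, where $x$ is a string of $d$ digits and $y$ is a sign. Let $\nu_f$ have density $1+\gamma y\chi_f(x)$ with respect to $\nu_0$.

**Lemma C.1.** For a uniformly random mask, $\mathrm{TV}\big(\mathbb E_f\,\nu_f^{\otimes s},\ \nu_0^{\otimes s}\big)\le1/12$.

*Proof.* Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, it suffices to bound the $\chi^2$-divergence by $1/36$. Let $f,f'$ be independent masks, and let $\rho_j$ be the average of $f_jf_j'$ over the digits. Put $\Pi=\prod_j\rho_j$ and $\lambda=s\gamma^2\le v/40$. Then

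$$1+\chi^2=\mathbb E(1+\gamma^2\Pi)^s\le\mathbb E\,e^{\lambda\Pi}.$$

In the prefix case $\Pi=1$, and $e^{1/40}-1\le1/36$.

In the TV case, the $\rho_j$ are independent averages of $B$ Rademacher variables, so $\mathbb E\Pi=0$. Since $d\ge2$, the AM–GM inequality gives

$$|\Pi|\le\Big(\frac1d\sum_j\rho_j^2\Big)^{d/2}\le\frac1d\sum_j\rho_j^2.$$

Using $e^u\le1+u+\frac{u^2}2e^{|u|}$ and $\lambda/d\le B/40$, we obtain

$$\chi^2\le\frac{\lambda^2}2\Big(\mathbb E\big[\rho_1^2\,e^{B\rho_1^2/40}\big]\Big)^d.$$

The even moments of $\sqrt B\rho_1$ are at most those of a standard Gaussian $g$. Also $\mathbb E[g^2e^{g^2/40}]=(19/20)^{-3/2}\le4/3$. Therefore

$$\chi^2\le\frac{d^2B^2}{3200}\Big(\frac4{3B}\Big)^d\le\frac{d^2(2/3)^d}{800}\le\frac1{200}.$$

The last two steps use $B^{2-d}\le2^{2-d}$ and $d^2(2/3)^d\le4$. ∎

### C.4 The regret trade-off

Put $M=mAB(s+1)/12$. The parameter bounds in C.1 give $M/8\ge c_0D$ for a universal $c_0>0$. Since $s+1\le QK/\mu^2$, they also give $2^\ell\ge12M$.

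**The learner makes few entries.** In $\mathcal R_0$, the optimal value is $1/2$ and each entry loses $1/2$. Suppose that the expected regret on $\mathcal R_0$ is at most $M/8$. By Markov's inequality, there are at most $M$ entries with probability at least $3/4$.

Let $\mathcal N_{e,w}$ be the event that at most $s$ entries have ticket $e$ and that no entry has word $w$. Consider a run with at most $M$ entries. At most a $1/12$ fraction of the tickets are used more than $s$ times, and at most a $1/12$ fraction of the keys occur as words. For uniform $e$ and $w$, it follows that

$$\mathbb E_{e,w}\Pr{}_{\mathcal R_0}(\mathcal N_{e,w})\ge\frac34-\frac16.\tag{6}$$

**Change of measure.** Fix $(e,w)$. Given a list $(x^1,y^1),\dots,(x^s,y^s)$, simulate the learner on $\mathcal R_0$, with the following change in the $k$-th entry that has ticket $e$:

1. Show $x^k$ in the $d$ steps after the door.
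2. In the next $\ell$ steps, show a uniform digit of sign $y^k$ at the first action whose parity disagrees with $w$.
3. Draw all other digits uniformly and independently.

Stop as soon as an action violates $\mathcal N_{e,w}$.

If the list has law $\nu_0^{\otimes s}$, the simulation is exactly $\mathcal R_0$ until it stops. If the list has law $\nu_f^{\otimes s}$, it is exactly $\mathcal R_{e,w,f}$ until it stops. Lemma C.1 and (6) therefore give

$$\mathbb E_{e,w,f}\Pr{}_{\mathcal R_{e,w,f}}(\mathcal N_{e,w})\ge\frac34-\frac16-\frac1{12}=\frac12.$$

On $\mathcal N_{e,w}$, the learner never sees `win`.

**Regret on the alternatives.** In $\mathcal R_{e,w,f}$, consider the policy that plays the action of $e$ at its gate, enters only with ticket $e$, and then plays the key. Its value is $\frac12+\frac1{2B}$.

The reward of any episode is at most $\frac12+\frac12\mathbf 1\{\texttt{win}\}$. Any policy wins with probability at most $1/B$, because it needs the label of $e$. Splitting at the first win, the expected number of wins is at most $\Pr(\text{some win})\,(1+T/B)$. Averaged over $(e,w,f)$, the expected regret is thus at least

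$$\frac12\Big(\frac TB-\frac12\Big(1+\frac TB\Big)\Big)=\frac T{4B}-\frac14\ge\frac T{8B}\ge\frac T{8K},$$

where we used $T\ge2K\ge2B$. Some choice of $(e,w,f)$ attains at least the average. ∎

## Appendix D: Auxiliary lemmas

**Lemma D.1** (Bernstein inequalities). Take $N$ i.i.d. variables in $[0,1]$ with mean $m$ and variance $V$. Let $\hat m$ be their empirical mean and $\hat V$ their empirical variance, normalized by $N$. Then:

- $|\hat m-m|\le\sqrt{2V\iota/N}+\iota/N$ with probability at least $1-2e^{-\iota}$;
- $|\hat m-m|\le\sqrt{2\hat V\iota/N}+3\iota/N$ with probability at least $1-3e^{-\iota}$.

The first is the classical inequality. The second is Theorem 1 of Audibert et al. (2009).

**Lemma D.2.** Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration, with conditional means $m_t$ given the past. With probability at least $1-e^{-\iota}$, we have $\sum_tm_t\le2\sum_tX_t+2\iota$.

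*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp\sum_{j\le t}(m_j/2-X_j)$ is a nonnegative supermartingale starting at $1$. Apply Markov's inequality at time $T$. ∎

**Lemma D.3.** Let $n\le T$ and $v\ge1$, and suppose that a class cuts at most $(n+1)^v$ subsets out of any $n$ points. With probability at least $1-8e^{-\iota}$, the frequency of every set of the class in $n$ i.i.d. draws is within $\mathrm{rad}(n,v)$ of its probability.

*Proof.* The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) bounds the probability of a deviation larger than $\epsilon$ by $8(n+1)^ve^{-n\epsilon^2/32}$. For $\epsilon=\mathrm{rad}(n,v)$, this equals $8(n+1)^ve^{-2v\iota}\le8e^{-\iota}$. ∎
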